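\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The cost of a single prior in a filtering problem\\
with uncertainty in observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. In the Kalman--Bucy model with a bounded unknown drift in
the observation, Ji, Kong and Sun obtained a least favourable prior for each
fixed time. We ask how much is lost if one prior has to serve all times. Let
the signal have dimension $n$ and the observation dimension $m$. We construct
stable time-invariant models with $m=1$ whose minimax risk at all large times
is almost $(2n-1)^2$, while under every prior the time-averaged filtering error
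is at most $1+\eta$, with $\eta$ arbitrarily small. For fixed $m$ this order is
sharp: every detectable time-invariant model with positive definite noise
covariances has one prior that is least favourable at all large times up to a
factor $Cmn^2$. Both results concern arbitrary nonlinear estimators. We also
give a time-varying model with $m=n$ in which the filter generated by any one
prior misses the minimax risk at some time by a factor $c\sqrt n$.

\section{Introduction}

Let $w$ and $v$ be independent Brownian motions of dimensions $n$ and $m$ under
a probability measure $P$. Consider a signal $x$ and an observation $y$ given by
\begin{equation}\label{nominal}
dx_t=F_tx_t\,dt+dw_t,\qquad dy_t=Gx_t\,dt+dv_t,\qquad x_0=0,\quad y_0=0,
\end{equation}
and let $\mathcal Z_t=\sigma\{y_s;\,s\le t\}$. The filter of Kalman and Bucy
\cite{KB} minimizes the mean square error at every time, and it does so by
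running a single equation forward.

Ji, Kong and Sun \cite{JKS} placed the drift ambiguity of Chen and Epstein
\cite{CE} in the observation. The true law is then one of a family of priors
$P^\theta$, under which
\begin{equation}\label{model}
dx_t=F_tx_t\,dt+dw_t,\qquad dy_t=(Gx_t+\theta_t)\,dt+dv^\theta_t,
\qquad |\theta^i_t|\le\mu_i .
\end{equation}
Here $\theta\in\Theta$ may depend on the past of both $w$ and $v$. Write
$\hat x^\theta_t=E^\theta[x_t|\mathcal Z_t]$ and
\begin{equation}\label{risks}
J_t(\theta)=E^\theta|x_t-\hat x_t^\theta|^2,\qquad
V_t=\inf_\zeta\sup_{\theta\in\Theta}E^\theta|x_t-\zeta|^2,\qquad
W_t(\theta)=\sup_{\theta'\in\Theta}E^{\theta'}|x_t-\hat x^\theta_t|^2,
\end{equation}
where $\zeta$ is $\mathcal Z_t$-measurable. Clearly
$J_t(\theta)\le V_t\le W_t(\theta)$. By \cite[Theorems 3.2 and 3.3]{JKS}, for
each $t$ there is a $\theta^*$ with $J_t(\theta^*)=V_t$, and the minimax
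estimator is $\hat x_t^{\theta^*}$. The drift $\theta^*$ is chosen after $t$. If
it could be chosen before $t$, even approximately, then one filtering equation
and one error equation would describe the robust problem at all times, as they
do in the classical case. We study how far this improvement is possible.

The fixed-time approach was applied to an ambiguous signal drift in \cite{JKS2}
and to convex operators in \cite{JKSZ}. Zhang and Xiong \cite{ZX} obtain one
worst-case prior for a whole interval by minimizing the time-integrated error
instead, and a cumulative error is also used in the recent work \cite{AW}. Lim
and Park \cite{LP} study a different kind of consistency, that between ex ante
and conditional minimax decisions. We know of no earlier quantitative
comparison of the fixed-time and time-integrated problems for \eqref{model}.

Our main result is that the cost of a single prior has order exactly $n^2$ for
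each fixed $m$. Take the supremum below over all models with constant
coefficients, $(F,G)$ detectable, positive definite noise covariances and
$\mu_i>0$. Then, with an absolute constant $C$,
\begin{equation}\label{main}
(2n-1)^2\ \le\ \sup_{\text{models}}\ \inf_{\theta\in\Theta}\
\limsup_{t\to\infty}\frac{V_t}{J_t(\theta)}\ \le\ Cmn^2 .
\end{equation}
The same bounds hold for the long-run ratio of the fixed-time and time-averaged
minimax risks. In the example behind the lower bound, exponentially many priors
are needed to come within a constant factor of $V_t$ at all large times
(Corollary \ref{cor}). A prior that is not least favourable might still
generate a good filter, so we treat $W_t$ separately. Theorem \ref{filter} gives
a time-varying model with $m=n$ in which
$\sup_tW_t(\theta)/V_t\ge c\sqrt n$ for every $\theta$. In particular,
\cite[Theorem 3.3]{JKS} cannot hold with one $\theta^*$ for all $t$.

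The closest earlier result is the comparison of the peak and root mean square
gains of a \emph{given} linear system of order $n$ by Boyd and Doyle \cite{BD}.
We use the factorization argument for such bounds in Lemma \ref{observer}, and
their extremal all-pass systems in Theorem \ref{lower}. These tools do not give
the upper bound in \eqref{main}, which needs a \emph{bounded} drift that defeats
every \emph{nonlinear} filter. Our main step shows that a random drift with one
carrier frequency and one bandwidth is enough. This is an analogue, in the
presence of Gaussian noise, of Bonsall's theorem \cite{Bon} that Hankel
operators can be tested on reproducing kernels. Its proof uses holomorphic
martingales and truncation by outer functions, which go back to Varopoulos
\cite{Var} and Bourgain \cite{Bou}.

Section 2 fixes the model and the notation. Section 3 proves the upper bound and
then gives the two examples.

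\section{Problem formulation}

The covariance matrices $Q$ of $w_1$ and $R$ of $v_1$ are positive definite, and
$\mathcal F_t$ is the filtration of $(w,v)$. The set $\Theta$ consists of the
progressively measurable $\theta$ with $|\theta^i_t|\le\mu_i$, where $\mu_i>0$.
On each $\mathcal F_t$ the measure $P^\theta$ has density
\[
D_t^\theta=\exp\Big(\int_0^t\theta_s^\top R^{-1}dv_s
-\frac12\int_0^t\theta_s^\top R^{-1}\theta_s\,ds\Big)
\]
with respect to $P$. Under $P^\theta$ the pair $(w,v^\theta)$, with
$v^\theta=v-\int\theta\,ds$, has the law that $(w,v)$ has under $P$. The known
offsets and the known initial value allowed in \cite{JKS} can be subtracted, so
we omit them. Besides \eqref{risks} we use the time-averaged minimax risk
\[
\bar V_T=\inf_{(\zeta_t)}\sup_{\theta\in\Theta}\frac1T\int_0^TE^\theta|x_t-\zeta_t|^2dt
\ \ge\ \sup_{\theta\in\Theta}\frac1T\int_0^TJ_t(\theta)\,dt ,
\]
where $(\zeta_t)$ is $\mathcal Z_t$-adapted. Our upper bounds on $V_t$ and
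$\bar V_T$ use linear estimators, and our lower bounds hold for all estimators.
The integrability restriction on $\zeta$ in \cite{JKS} therefore plays no role.

\medskip\noindent\textbf{Remark 2.1.} Random drifts are included. Let
$\vartheta(\xi)$ be a deterministic element of $\Theta$ that depends measurably
on an auxiliary random variable $\xi$, and put $D_t=E_\xi D_t^{\vartheta(\xi)}$.
The stochastic Fubini theorem gives $dD_t=D_t\theta_t^\top R^{-1}dv_t$, where
$\theta_t=E_\xi[\vartheta_tD_t^{\vartheta}]/D_t$ belongs to $\Theta$. Thus
$P^\theta$ describes the model in which the drift $\vartheta(\xi)$ is drawn
independently of the two noises.

\medskip
We write $|\cdot|$ for the Euclidean or Frobenius norm, and also for the length
of a subset of $\mathbb R$. The letters $C,c$ denote positive absolute constants
that may change from line to line. Let $\mathbb H=\{\operatorname{Re}s>0\}$, with
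Hardy spaces $H^p$. Functions on the imaginary axis are regarded as functions of
$\omega$, where $s=i\omega$. For $\lambda=a+ib\in\mathbb H$ put
\[
\langle Y\rangle=\frac1{2\pi}\int_{\mathbb R}Y\,d\omega,\qquad
k_\lambda(\omega)=\frac{2a}{a^2+(\omega-b)^2}.
\]
Then $\langle k_\lambda Y\rangle$ is the Poisson extension of $Y$ at $\lambda$.

Suppose that $F$ is constant. Call $p\in L^2(0,\infty;\mathbb R^{n\times n})$ and
$g\in L^2(0,\infty;\mathbb R^{n\times m})$ an \emph{admissible pair} if
\begin{equation}\label{adjoint}
\dot p=pF-gG,\qquad p(0)=I .
\end{equation}
Their Laplace transforms lie in $H^2$ and satisfy $\hat p(s-F)+\hat gG=I$. With
$q=(pQ^{1/2},gR^{1/2})$, define
\begin{equation}\label{Jlambda}
\mathcal L_\lambda(p,g)=\big\langle|\hat q|^2+k_\lambda|\hat g|^2\big\rangle,
\qquad
\mathcal J(\lambda)=\inf_{(p,g)\text{ admissible}}\mathcal L_\lambda(p,g).
\end{equation}
One may think of $\mathcal L_\lambda$ as the error of the linear filter with
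kernel $g$ when the drift has spectral density $k_\lambda$.

\section{Main results}

Up to the end of the proof of Theorem \ref{upper}, $F$ is constant and $(F,G)$ is
detectable. After dividing the $i$th observation by $\mu_i$, we may assume that
all $\mu_i=1$. Put $\tau=4mn^2$. The first lemma bounds $V_t$ by the solution of
a Riccati equation, in the manner of mixed $H_2/H_\infty$ filtering \cite{KRB}.

\begin{lemma}\label{observer}
There are $\Sigma\succ0$ and $L\in\mathbb R^{m\times n}$ such that, with
$K=\Sigma(G+L)^\top R^{-1}$, $A=F-K(G+L)$ and $B=(Q^{1/2},KR^{1/2})$,
\[
A\Sigma+\Sigma A^\top+BB^\top=0,\qquad \tr(L\Sigma L^\top)\le\tau,\qquad
\sup_{t\ge0}V_t\le2\tr\Sigma .
\]
\end{lemma}

\begin{proof}
For symmetric $\Sigma$ and $N\in\mathbb R^{n\times m}$ put
$K=(\Sigma G^\top+N)R^{-1}$ and $\mathcal R=F\Sigma+\Sigma F^\top+Q-KRK^\top$.
We maximize $\tr\Sigma$ subject to
\[
\mathcal R\succeq0,\qquad
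\begin{pmatrix}\Sigma&N\\N^\top&Z\end{pmatrix}\succeq0
\ \text{ for some $Z$ with }\tr Z\le\tau .
\]
The feasible set is closed and convex, and $|N|^2\le\tau\tr\Sigma$ on it. Choose
$K_0$ such that $F_0=F-K_0G$ is stable. Since $(K-K_0)R(K-K_0)^\top\succeq0$,
feasibility implies
\[
F_0\Sigma+\Sigma F_0^\top+Q+K_0RK_0^\top-K_0N^\top-NK_0^\top\succeq0 .
\]
Pairing this with the solution $X\succ0$ of $XF_0+F_0^\top X=-I$ bounds
$\tr\Sigma$ by a multiple of $1+|N|$. Hence the feasible set is compact, and a
maximizer exists.

At a maximizer $\mathcal R=0$. Indeed, along the flow $\dot\Sigma=\mathcal R$ with
$N$ fixed we have $\dot{\mathcal R}=(F-KG)\mathcal R+\mathcal R(F-KG)^\top$. The
flow therefore preserves feasibility, and it increases $\tr\Sigma$ unless
$\mathcal R=0$. If $\Sigma z=0$, then $N^\top z=0$ and
$0=z^\top\mathcal Rz=z^\top Qz$. So $\Sigma\succ0$. With $L=N^\top\Sigma^{-1}$ we
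obtain the first two assertions.

For $\Sigma\succ0$ the second constraint reads $\tr(N^\top\Sigma^{-1}N)\le\tau$,
and $(\delta I,0)$ is strictly feasible for small $\delta>0$. So there are
Lagrange multipliers $\Lambda\succeq0$ and $\gamma\ge0$. With $A_0=F-KG$,
stationarity in $N$ and $\Sigma$ and complementary slackness give
\begin{equation}\label{kkt}
\Lambda K=-\gamma L^\top,\qquad
\Lambda A_0+A_0^\top\Lambda+I+\gamma L^\top L=0,\qquad
\gamma\tr(L\Sigma L^\top)=\gamma\tau .
\end{equation}
The middle equation shows that $\Lambda\succ0$ and that $A_0$ is stable. Since
$A=A_0-KL$, we also have $\Lambda A+A^\top\Lambda=-I+\gamma L^\top L$. Pairing
this with $\Sigma$ yields
\begin{equation}\label{split}
\tr(\Lambda BB^\top)+\gamma\tau=\tr\Sigma .
\end{equation}
The middle equation of \eqref{kkt}, used first as it stands and then multiplied
by $\Lambda^{-1}$ on both sides, gives
\[
\int_0^\infty e^{A_0^\top s}e^{A_0s}ds\preceq\Lambda,\qquad
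\int_0^\infty e^{A_0s}KK^\top e^{A_0^\top s}ds\preceq\gamma\Lambda^{-1}.
\]
By the Cauchy--Schwarz inequality,
\[
\int_0^\infty|e^{A_0s}K|\,ds
=2\int_0^\infty\big|e^{A_0s}\Lambda^{-1/2}\cdot\Lambda^{1/2}e^{A_0s}K\big|\,ds
\le2n\sqrt\gamma .
\]
The observer $d\zeta=F\zeta\,dt+K(dy-G\zeta\,dt)$, $\zeta_0=0$, has error
$\int_0^te^{A_0(t-s)}(dw_s-K\,dv_s^\theta-K\theta_s\,ds)$. The stochastic
integrals have second moment at most $\tr(\Lambda BB^\top)$. The drift term has
squared norm at most $4n^2\gamma m=\gamma\tau$. Now \eqref{split} gives
$V_t\le2\tr\Sigma$.
\end{proof}

The next lemma realizes $\mathcal J(\lambda)$, up to a constant, by a bounded
drift.

\begin{lemma}\label{prior}
For every $\lambda\in\mathbb H$ there is a $\theta\in\Theta$ with
$\liminf_{t\to\infty}J_t(\theta)\ge c\,\mathcal J(\lambda)$.
\end{lemma}

\begin{proof}
Let $S$ run through the Faber--Schauder functions on $\mathbb R$. These are
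$(1-|t-l|)^+$ and $2^{-j/2}S_0(2^jt-l)$, where $l\in\mathbb Z$, $j\ge0$ and
$S_0(t)=\min(t,1-t)^+$. We have $\sum_S|S|\le1+\frac12\sum_j2^{-j/2}<2.71$. Every
$z\in W^{1,2}(\mathbb R)$ is a locally uniform sum $\sum_Sz_SS$ with
\[
\sum_S|z_S|^2\le\sum_l|z(l)|^2+\|z'\|_2^2\le C\|z\|_{W^{1,2}}^2 .
\]
By duality, every compactly supported complex $\phi\in L^2$, with Fourier
transform $\tilde\phi$, satisfies
\begin{equation}\label{frame}
\sum_S\Big|\int\phi S\Big|^2\ge c\int\frac{|\tilde\phi(\omega)|^2}{1+\omega^2}\,d\omega .
\end{equation}
Write $\lambda=a+ib$ and let $e_1,\dots,e_m$ be the standard basis of
$\mathbb R^m$. Let $(\psi_k)$ enumerate the functions
$\frac14\cos(bt)S(at)e_i$ and $\frac14\sin(bt)S(at)e_i$. In each coordinate their
absolute values sum to at most $1$. Let $\xi_k$ be independent with density
$\cos^2(\pi u/2)$ on $[-1,1]$. We take for $\theta$ the prior that Remark 2.1
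associates with $\vartheta=\sum_k\xi_k\psi_k$, and we work in the model with
drift $\vartheta$ and independent noises $w,v$.

Fix $t$. The following is the van Trees argument \cite{GL}. For
$\eta=(\eta_1,\eta_2,\eta_3)$ in
$L^2(0,t;\mathbb R^n)\times L^2(0,t;\mathbb R^m)\times\ell^2$ define
\[
\dot h=Fh+Q^{1/2}\eta_1,\quad h_0=0,\qquad
\mathcal T\eta=Gh+R^{1/2}\eta_2+\sum_k\eta_{3,k}\psi_k .
\]
The operator $\mathcal T$ is bounded into $L^2(0,t;\mathbb R^m)$. Suppose that
$\mathcal T\eta=0$ and that $\eta_3$ has finite support. Such $\eta$ are dense in
$\ker\mathcal T$, because one can solve for $\eta_2$. Translating $(w,v,\xi)$ in
the direction $(\int Q^{1/2}\eta_1,\int R^{1/2}\eta_2,\eta_3)$ leaves $y$
unchanged. The score of this translation is
\[
\mathcal S=\int_0^t\eta_1^\top Q^{-1/2}dw+\int_0^t\eta_2^\top R^{-1/2}dv
+\pi\sum_k\eta_{3,k}\tan(\pi\xi_k/2),\qquad E\mathcal S^2\le\pi^2\|\eta\|^2 .
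\]
Hence $E[\zeta\mathcal S]=0$ for bounded functions $\zeta$ of $y$, and by density
for all square integrable ones. Also $E[x_t\mathcal S]=h_t$. It follows that
$\pi^2E(x^i_t-\zeta^i)^2\ge(h_t^i)^2/\|\eta\|^2$ for each coordinate $i$.

The supremum of the right side over $\ker\mathcal T$ is the squared distance from
the functional $\eta\mapsto h^i_t$ to the range of $\mathcal T^*$. If $(p,g)$
solves \eqref{adjoint} on $[0,t]$, integration by parts gives
\[
h_t-\int_0^tg(t-s)(\mathcal T\eta)_s\,ds
=\int_0^t\Big[p(t-s)Q^{1/2}\eta_1-g(t-s)\Big(R^{1/2}\eta_2+\sum_k\eta_{3,k}\psi_k\Big)\Big]ds .
\]
Summing over $i$, we obtain
\[
\pi^2J_t(\theta)\ge\inf_g\Big\{\int_0^t|q|^2ds
+\sum_k\Big|\int_0^tg(t-s)\psi_k(s)\,ds\Big|^2\Big\}.
\]
Extend $p$ and $g$ by zero beyond $t$. Apply \eqref{frame}, with time rescaled by
$a$, to each entry of $g(t-s)e^{-ibs}1_{[0,t]}(s)$. Since $g$ is real, this shows
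that the sum over $k$ is at least $c\langle k_\lambda|\hat g|^2\rangle$. So the
expression in braces is at least $c\,\mathcal L_\lambda(p,g)$.

Finally, choose near-minimizers along a sequence $t\to\infty$ that realizes
$\liminf J_t(\theta)$, which is finite by Lemma \ref{observer}. They are bounded
in $L^2$ because $Q,R\succ0$. Any weak limit point is admissible, and
$\mathcal L_\lambda$ is weakly lower semicontinuous. The lemma follows.
\end{proof}

It remains to show that one $\lambda$ is enough. The following lemma patches
together estimates that are available for each $\lambda$ separately.

\begin{lemma}\label{patch}
Let $\varphi(\omega)=|M(i\omega-A)^{-1}B|$, where $A$ is a stable $n\times n$
matrix and $0<\langle\varphi^2\rangle\le1$. Let $Y\in L^1$ and $\rho\ge0$. Suppose
that for every $\lambda\in\mathbb H$ there are $Y_\lambda\in Y+H^1$ and functions
$\alpha_\lambda,\beta_\lambda\ge0$ with
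\[
|Y_\lambda|\le\alpha_\lambda\varphi+\rho\beta_\lambda\varphi^2,\qquad
\langle\alpha_\lambda^2+k_\lambda\beta_\lambda^2\rangle\le1 .
\]
Then $|\langle Y\rangle|\le C(n+\rho)$.
\end{lemma}

\begin{proof}
\emph{Step 1: level sets.} For $j\in\mathbb Z$ let $\ell_j=\log^+(2^{-j}\varphi)$.
This function is continuous with compact support. We extend it harmonically to
$\mathbb H$. The compact sets $\Gamma_j=\{s\in\overline{\mathbb H}:\ell_j(s)\ge1\}$
decrease with $j$, and $\ell_j\equiv0$ for large $j$. We have
\[
k_{a+ib}(\omega)\le\frac Ca\sum_{r\ge0}4^{-r}1_{\{|\omega-b|<2^ra\}} .
\]
So there is an absolute $c_0>0$ with the following property. If
$a+ib\in\Gamma_j$ and $a>0$, then $\ell_j$ has mean greater than $c_0$ on some
interval containing $(b-a,b+a)$.

Let $O_j$ be the union of all open intervals on which $\ell_j$ has mean greater
than $c_0$. The maximal inequality gives $|O_j|\le C\int\ell_j\,d\omega$. Every
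component of $O_j$ contains a component of $\{\ell_j>c_0\}$. Since $\varphi^2$ is
rational of degree at most $2n$, it follows that $O_j$ has at most $2n$
components. Every point of $\Gamma_j\cap\mathbb H$ lies in the square
$\{a+ib:\ b\in I,\ 0<a\le|I|\}$ over one of these components $I$.

\emph{Step 2: a partition of unity.} Fix $j_0$, and choose $a_0$ so that
$\Gamma_{j_0}\subset\{\operatorname{Re}s<a_0\}$. Start a planar Brownian motion
$z$ at $a_0+ib$. Let $\mathbb E$ denote its expectation, integrated over $b$
against $db/2\pi$. If $\sigma$ is the exit time from $\mathbb H$, then
$\mathbb E\,Y(z_\sigma)=\langle Y\rangle$. For $j\ge j_0$ let $\sigma_j$ be the
minimum of $\sigma$ and the hitting time of $\Gamma_j$. Let $U_j\in H^\infty$ be
the outer function with $|U_j|=e^{-2\ell_j}$. By continuity
$\ell_j(z_{\sigma_j})\le1$, so
\begin{equation}\label{chi}
\chi_j:=\frac{U_j(z_\sigma)}{U_j(z_{\sigma_j})}\qquad\text{satisfies}\qquad
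|\chi_j|\le e^2\min\big(1,\,4^j\varphi(z_\sigma)^{-2}\big).
\end{equation}
Let $(\mathcal G_t)$ be the filtration of $z$, and let $H\in H^1$. The strong
Markov property and the Poisson formula for $U_jH$ and for $H$ give
\[
\mathbb E[\chi_jH(z_\sigma)\,|\,\mathcal G_{\sigma_j}]=H(z_{\sigma_j})
=\mathbb E[H(z_\sigma)\,|\,\mathcal G_{\sigma_j}] .
\]
As $\sigma_j\le\sigma_{j+1}$, we conclude that
\begin{equation}\label{orth}
\mathbb E[(\chi_{j+1}-\chi_j)H(z_\sigma)\,|\,\mathcal G_{\sigma_j}]=0 .
\end{equation}

For a component $I$ of $O_j$ with midpoint $b_I$, put $\lambda_I=|I|+ib_I$ and
\[
\Omega_{j,I}=\{\sigma_j<\sigma,\ \operatorname{Im}z_{\sigma_j}\in I\}
\in\mathcal G_{\sigma_j}.
\]
Outside the union of these events over $I$ we have $\chi_j=\chi_{j+1}=1$. Also
$\chi_j=1$ for large $j$. We telescope, and use \eqref{orth} to replace $Y$ by
$Y_{\lambda_I}$ on $\Omega_{j,I}$. This gives
\begin{equation}\label{telescope}
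\langle Y\rangle=\mathbb E[\chi_{j_0}Y(z_\sigma)]
+\sum_{j\ge j_0}\sum_I
\mathbb E\big[(\chi_{j+1}-\chi_j)Y_{\lambda_I}(z_\sigma);\,\Omega_{j,I}\big].
\end{equation}
The first term tends to $0$ as $j_0\to-\infty$, by \eqref{chi} and dominated
convergence.

\emph{Step 3: one term.} Let $\nu$ be the distribution of $z_{\sigma_j}$ on
$\Omega_{j,I}$. It is carried by the square over $I$. On $\Omega_{j,I}$ the point
$z_\sigma$ has density $d=\int k_s\,\nu(ds)$ with respect to $d\omega/2\pi$, and
$d\le1$. Each point of the square gives harmonic measure at least $1/2$ to the
concentric interval $3I$. Hence $\nu$ has mass at most $C|I|$. Off $3I$ we have
$k_s\le Ck_{\lambda_I}$ for $s$ in the square, and on $3I$ we have
$|I|k_{\lambda_I}\ge c$. Therefore $d\le\min(1,C|I|k_{\lambda_I})$. By \eqref{chi}
and the Cauchy--Schwarz inequality, the $(j,I)$ term in \eqref{telescope} is at
most
\[
C\big\langle d\,(2^j\alpha_{\lambda_I}+\rho4^j\beta_{\lambda_I})\big\rangle
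\le C\big(2^j|I|^{1/2}+\rho\,4^j|I|\big).
\]

\emph{Step 4: summation.} Since $\sum_j4^j\ell_j\le C\varphi^2$, we have
$\sum_j4^j|O_j|\le C$. Next, $\ell_j\le\sum_{r\ge j}1_{\{\varphi>2^r\}}$ and $O_j$
has at most $2n$ components, so
\[
\sum_j\sum_I2^j|I|^{1/2}\le\sqrt{2n}\sum_j2^j|O_j|^{1/2}
\le C\sqrt n\sum_r2^r|\{\varphi>2^r\}|^{1/2}\le C\sqrt n\,\|\varphi\|_{2,1}.
\]
Here $\|\varphi\|_{2,1}=\int_0^\infty u^{-1/2}\varphi^*(u)\,du$ is the Lorentz
norm, and $\varphi^*$ is the decreasing rearrangement. Let $s_1,\dots,s_n$ be the
eigenvalues of $A$. The Takenaka--Malmquist functions
\[
\frac{\sqrt{-2\operatorname{Re}s_r}}{s-s_r}\prod_{l<r}\frac{s+\bar s_l}{s-s_l},
\qquad r=1,\dots,n,
\]
are orthonormal and span a space containing every entry of $M(s-A)^{-1}B$. Their
moduli on the axis are $k_{-\bar s_r}^{1/2}$. Hence
$\varphi\le\sum_ra_rk_{-\bar s_r}^{1/2}$ with $\sum_ra_r^2\le1$. By scaling,
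$\|k_\lambda^{1/2}\|_{2,1}$ is a finite constant independent of $\lambda$. So
$\|\varphi\|_{2,1}\le C\sqrt n$, and the double sum in \eqref{telescope} is at
most $C(n+\rho)$.
\end{proof}

\begin{theorem}\label{upper}
Suppose that the coefficients are constant, $(F,G)$ is detectable, $Q,R\succ0$
and all $\mu_i>0$. Then there is a $\theta\in\Theta$ such that
\[
\sup_{t\ge0}V_t\le Cmn^2\liminf_{t\to\infty}J_t(\theta).
\]
It can be generated by a random drift that is independent of both noises.
\end{theorem}

\begin{proof}
Take $\Sigma,L,K,A,B$ from Lemma \ref{observer}. The matrix $A$ is stable because
$\Sigma\succ0$ and $BB^\top\succ0$. Put $f(s)=(s-A)^{-1}B$. On the imaginary axis
the Lyapunov equation gives
\begin{equation}\label{ff}
ff^*=(s-A)^{-1}\Sigma+\Sigma(s-A)^{-*},\qquad \langle ff^*\rangle=\Sigma ,
\end{equation}
where $-*$ denotes the inverse of the adjoint. Set
\[
\varphi^2=\frac{|f|^2}{2\tr\Sigma}+\frac{|Lf|^2}{2\tau}.
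\]
This $\varphi$ has the form required in Lemma \ref{patch}.

For an admissible pair let $\Delta=\hat pK-\hat g$. Then
\[
\hat q=\hat pB-\Delta(0,R^{1/2}),\qquad
\hat p(s-A)=I+\Delta(G+L)+\hat gL .
\]
Since $\hat pB=\hat p(s-A)f$, these identities give
\[
\hat q-\hat gLf=f+\Delta\big[(G+L)f-(0,R^{1/2})\big].
\]
Moreover $(0,R^{1/2})f^*=RK^\top(s-A)^{-*}=(G+L)\Sigma(s-A)^{-*}$. Together with
\eqref{ff} this shows that
\[
Y_{p,g}:=\tr\big[(\hat q-\hat gLf)f^*\big]
=|f|^2+\tr\big[\Delta(G+L)(s-A)^{-1}\Sigma\big].
\]
The last term is a sum of products of two $H^2$ functions, so it lies in $H^1$.
Also
\[
|Y_{p,g}|\le\sqrt{2\tr\Sigma}\,\big(|\hat q|\varphi+\sqrt{2\tau}\,|\hat g|\varphi^2\big).
\]

Suppose that $\mathcal J(\lambda)<\kappa$ for all $\lambda$. For each $\lambda$
choose a pair with $\mathcal L_\lambda(p,g)\le\kappa$. Apply Lemma \ref{patch} to
$Y=|f|^2/\sqrt{2\kappa\tr\Sigma}$, with $\alpha_\lambda=|\hat q|/\sqrt\kappa$,
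$\beta_\lambda=|\hat g|/\sqrt\kappa$ and $\rho=\sqrt{2\tau}$. We obtain
$\tr\Sigma\le C\sqrt{\kappa\tr\Sigma}\,(n+\sqrt\tau)$, that is,
$\tr\Sigma\le Cmn^2\kappa$. Consequently some $\lambda$ satisfies
$\mathcal J(\lambda)\ge c\tr\Sigma/(mn^2)$. Lemmas \ref{observer} and \ref{prior}
complete the proof.
\end{proof}

We now show that the factor $n^2$ is necessary. In the example, the sensor reads
the input of an all-pass system, while the loss measures its output.

\begin{theorem}\label{lower}
For every $n\ge1$ and $\eta\in(0,1)$ there are a time $t_0$ and a model with
constant coefficients, stable $F$, $Q,R\succ0$, $m=1$ and $\mu=1$, such that
\begin{enumerate}
\item[(i)] $V_t\ge(2n-1)^2-\eta$ for all $t\ge t_0$;
\item[(ii)] $\bar V_T\le1+\eta$ for all $T>0$;
\item[(iii)] $|\{t\le T:J_t(\theta)\ge s^2\}|\le Ce^{-cs}\,T$ for all
$\theta\in\Theta$ and all $s,T>0$.
\end{enumerate}
\end{theorem}

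\begin{proof}
\emph{The model.} For $\beta\ge2$ let
\[
\mathcal B(s)=\prod_{j=1}^{n-1}\frac{\beta^{2j}-s}{\beta^{2j}+s}
=d_0+c_1^\top(s-A_1)^{-1}b_1 ,
\]
where $A_1$ is stable of size $n-1$. We also write $\mathcal B$ for the
corresponding causal convolution operator. Put $z_1=1$ and $z_k=2(-1)^{k-1}$ for
$2\le k\le n$, and let $\phi(s)=\sum_kz_k\exp(-\beta^{2k-1}s)$. The partial sums
of $(z_k)$ are $\pm1$, so summation by parts gives $|\phi|\le1$ on $[0,\infty)$.
Furthermore,
\[
\ell:=d_0\phi(0)+\int_0^\infty c_1^\top e^{A_1s}b_1\,\phi(s)\,ds
=\sum_kz_k\mathcal B(\beta^{2k-1})\longrightarrow2n-1\qquad(\beta\to\infty),
\]
because $\mathcal B(\beta^{2k-1})\to(-1)^{k-1}$. Fix a large $\beta$ and multiply
$\phi$ by a smooth cutoff. We then have $|\phi|\le1$, $\phi=0$ on some
$[t_0,\infty)$, and $\ell^2\ge(2n-1)^2-\eta/2$, where $\ell$ is now the same
functional of the new $\phi$.

With independent standard Brownian motions $B',B'',B'''$, let
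$X=(u,r)\in\mathbb R\times\mathbb R^{n-1}$ and $y$ start at zero and satisfy
\[
du=-u\,dt+\sigma\,dB',\qquad dr=(A_1r+b_1u)\,dt+\varepsilon\,dB'',\qquad
dy=(u+\theta)\,dt+\varepsilon\,dB''' .
\]
Put $\mathbf c=(d_0,c_1)$. The signal is $x=MX$, where
$M^\top M=\mathbf c\mathbf c^\top+\delta^2I$. Thus
$|x|^2=(\mathbf c^\top X)^2+\delta^2|X|^2$. We shall choose $\sigma$ large, and
then $\delta$ and $\varepsilon$ small.

\emph{Proof of (i).} Fix $t\ge t_0$. Define $h=(h^u,h^r)$ on $[0,t]$ by
$h^u_s=\phi(t-s)$ and $\dot h^r=A_1h^r+b_1h^u$, $h^r_0=0$. Then $h_0=0$ and
$\mathbf c^\top h_t=\ell$. Under $\theta=\mp h^u$, the pair $(X\mp h,y)$ satisfies
the equations with $\theta=0$, except that $B'$ is shifted by a function of
Cameron--Martin norm $\|\phi-\phi'\|_2/\sigma$. Its law is therefore within total
variation distance $\|\phi-\phi'\|_2/\sigma$ of the nominal law. For every real
$e$,
\[
\min((e+\ell)^2,4\ell^2)+\min((e-\ell)^2,4\ell^2)\ge2\ell^2 .
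\]
Apply this to $e=\mathbf c^\top(X_t-M^{-1}\zeta)$ under the nominal law, for an
arbitrary estimator $\zeta$. It gives
$V_t\ge\ell^2(1-4\|\phi-\phi'\|_2/\sigma)$. So (i) holds for large $\sigma$,
whatever $\delta$ and $\varepsilon$ are.

\emph{Proof of (ii) and (iii).} With $k=\sigma/\varepsilon$, use the observer
$\hat X=(\hat u,\hat r)$ given by
\[
d\hat u=-\hat u\,dt+k(dy-\hat u\,dt),\qquad d\hat r=(A_1\hat r+b_1\hat u)\,dt,
\qquad \hat X_0=0 .
\]
The error $\hat u-u$ is the sum of
$\bar\theta_t=\int_0^tke^{-(1+k)(t-s)}\theta_s\,ds$ and a stochastic integral of
variance at most $\sigma\varepsilon$. Note that $|\bar\theta|\le1$. Hence
$\hat X-X$ is the sum of two terms. The first has norm at most $C_\beta$, and its
product with $\mathbf c$ is $\mathcal B\bar\theta$. The second has $L^2(P^\theta)$
norm at most $C_\beta(\sqrt{\sigma\varepsilon}+\varepsilon)$. Here $C_\beta$
depends only on $d_0,c_1,A_1,b_1$. For small $\delta$ and $\varepsilon$ it follows
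that, for all $t$ and $\theta$,
\[
\varrho_t:=\big(E^\theta|x_t-M\hat X_t|^2\big)^{1/2}
\le\big(E^\theta(\mathcal B\bar\theta)_t^2\big)^{1/2}+\eta/3 .
\]
Causality, Jensen's inequality and $|\bar\theta|\le1$ now give, for $p\ge2$,
\[
\Big(\frac1T\int_0^T\varrho_t^p\,dt\Big)^{1/p}
\le\|\mathcal B\|_{L^p\to L^p}+\eta/3 .
\]
Since $|\mathcal B(i\omega)|=1$, the case $p=2$ proves (ii). Also
\[
|\omega\mathcal B'(i\omega)|\le\sum_j\frac{2\beta^{2j}|\omega|}{\beta^{4j}+\omega^2}\le C .
\]
By Mikhlin's theorem \cite[Theorem 6.2.7]{Gra}, a multiplier $\mathcal M$ on
$\mathbb R$ with $|\mathcal M|+|\omega\mathcal M'|\le C$ has $L^p$ operator norm at
most $Cp$ for $p\ge2$. As $J_t(\theta)\le\varrho_t^2$, the set in (iii) has length
at most $(Cp/s)^pT$. Take $p=s/(eC)$ if this is at least $2$. For smaller $s$ the
bound in (iii) is trivial.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
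\item[(a)] Over the models of Theorem \ref{upper} with given $n$ and $m$, the
suprema of
\[
\inf_{\theta\in\Theta}\limsup_{t\to\infty}\frac{V_t}{J_t(\theta)}
\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{V_T}{\bar V_T}
\]
both lie between $(2n-1)^2$ and $Cmn^2$.
\item[(b)] In the model of Theorem \ref{lower} with $\eta=1/2$, suppose that
$\max_{l\le N}J_t(\theta^l)\ge V_t/\kappa$ for all large $t$. Then
$N\ge c\exp(cn/\sqrt\kappa)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\bar V_T\ge T^{-1}\int_0^TJ_t(\theta)\,dt$. The upper bounds in (a)
then follow from Theorem \ref{upper}. The lower bounds follow from (i) and (ii)
as $\eta\to0$. For $m>1$, append sensors that observe only independent noise and
drift, which leaves the proofs of (i) and (ii) unchanged. For (b), apply (iii)
with $s^2=n^2/(2\kappa)$ to each $\theta^l$, add the bounds, and let
$T\to\infty$.
\end{proof}

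Our last result concerns the filter $\hat x^\theta$ itself. It turns a conflict
between global loss and linear functionals, known in nonparametric statistics
\cite{BR}, into a conflict between different times.

\begin{theorem}\label{filter}
Let $n\ge1$, $m=n$, $G=Q=I$, $R=n^{-1}I$ and $\mu_i=n^{-1/4}$. There is a smooth
matrix function $F_t$ on $[0,2]$ such that
\[
\sup_{0<t\le2}\frac{W_t(\theta)}{V_t}\ge\frac{\sqrt n}{6400}
\qquad\text{for every }\theta\in\Theta .
\]
\end{theorem}

\begin{proof}
Write $\mu=n^{-1/4}$, so that $R=\mu^4I$. For $u\in\{\pm n^{-1/2}\}^n$ put
\[
M_u=uu^\top+n^{-1/2}(I-uu^\top).
\]
Fix a smooth path $\Phi$ of positive definite matrices that equals $I$ outside
$(0,1)$ and visits every $M_u$. For small $\delta$ put
$\Phi^\delta_t=\Phi((t-1)/\delta)$ and
$F_t=\dot\Phi^\delta_t(\Phi_t^\delta)^{-1}$. Choose $t_u\in[1,1+\delta]$ with
$\Phi^\delta_{t_u}=M_u$. The $O(\cdot)$ terms below are uniform in $\theta$.

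\emph{The minimax risks.} On $[0,1]$ the signal is a Brownian motion. In each
coordinate, the error of the observer $d\zeta=\mu^{-2}(dy-\zeta\,dt)$ is a drift
term bounded by $\mu$ plus a stochastic integral of variance at most $\mu^2$.
Hence $V_1\le4n\mu^2=4\sqrt n$. Next, $E^\theta|x_{t_u}-M_ux_1|^2=O(\delta)$ and
$\tr M_u^2<2$. The zero estimator therefore gives $V_{t_u}\le3$ for small
$\delta$.

\emph{The filter learns almost nothing on $[1,1+\delta]$.} Fix $\theta$ and put
$e=x_1-\hat x_1^\theta$. Obtain $\tilde P$ from $P^\theta$ by using Girsanov's
theorem to remove the drift of $y$ on $[1,1+\delta]$. The relative entropy is
$O(\delta)$, so the total variation distance is $O(\delta^{1/2})$. The two
measures agree on $\mathcal F_1$, and under $\tilde P$ the increments of $y$ on
$[1,1+\delta]$ are independent of $\mathcal F_1$. Thus $\tilde E[e^\top\psi]=0$
for every $\mathcal Z_{1+\delta}$-measurable $\psi$ with $|\psi|\le1$. Since
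$E^\theta|e|^2\le n$, the Cauchy--Schwarz inequality gives
$E^\theta[e^\top\psi]=O(\delta^{1/4})$. It follows that
\[
E^\theta|\hat x^\theta_{t_u}-M_u\hat x^\theta_1|=O(\delta^{1/4}).
\]
On $\mathcal F_2$ the densities $dP^{\theta'}/dP^\theta$ are bounded in
$L^2(P^\theta)$, uniformly in $\theta,\theta'$ and $\delta$. As $u^\top M_u=u^\top$,
we conclude that
\begin{equation}\label{frozen}
u^\top(x_{t_u}-\hat x^\theta_{t_u})-u^\top e\longrightarrow0
\quad\text{in $P^{\theta'}$-probability as $\delta\to0$,}
\end{equation}
uniformly in $\theta$, $\theta'$ and $u$.

\emph{A dichotomy.} If $E_P|e|^2\ge n/1600$, then
$W_1(\theta)/V_1\ge\sqrt n/6400$. Assume the contrary. Then the event
\[
\mathcal A=\{|e|\le\sqrt n/8,\ |x_1|\le4\sqrt n\}
\]
satisfies $P(\mathcal A^c)\le\frac1{25}+\frac1{16}$. For $\epsilon\in\{\pm1\}^n$ let
$\theta^\epsilon_s=-\mu\min(s,1)\epsilon$ and $u=\epsilon/\sqrt n$. Under
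$P^{\theta^\epsilon}$, the law of $(x_s-s\mu\epsilon,y_s)_{s\le1}$ has density
\[
Z_\epsilon=\exp(-\mu\epsilon^\top x_1-n\mu^2/2)
\]
with respect to the nominal law of $(x,y)$. Hence $u^\top e$ has the same law
under $P^{\theta^\epsilon}$ as $\Xi=u^\top e+\mu\sqrt n$ has under $Z_\epsilon\,dP$.

Draw $\epsilon$ uniformly and then $(x,y)$ from $Z_\epsilon\,dP$, and call the joint
law $\bar P$. The density of its $(x,y)$-marginal has second moment
$\cosh^n(\mu^2)\le e^{1/2}$ under $P$. The Cauchy--Schwarz inequality then gives
$\bar P(\mathcal A)\ge1/2$. Moreover
$\bar E[\epsilon_i\,|\,x,y]=-\tanh(\mu x_1^i)$. On $\mathcal A$ we therefore have
\[
|\Xi|\le2\sqrt n,\qquad
\bar E[\Xi\,|\,x,y]\ge\mu\sqrt n-\frac{\mu|x_1||e|}{\sqrt n}\ge\frac{\mu\sqrt n}2 .
\]
So $\bar E\min(\Xi^2,4n)\ge\mu^2n/8=\sqrt n/8$, and some $\epsilon$ satisfies
\[
E^{\theta^\epsilon}\min\big((u^\top e)^2,4n\big)\ge\sqrt n/8 .
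\]
By \eqref{frozen}, $W_{t_u}(\theta)\ge\sqrt n/9$ once $\delta$ is below a threshold
that does not depend on $\theta$. Hence $W_{t_u}(\theta)/V_{t_u}\ge\sqrt n/27$.
\end{proof}

\noindent\textbf{Remark 3.1.} The two sides of \eqref{main} match in $n$ for each
fixed $m$. We do not know whether the factor $m$ is needed, or whether Theorem
\ref{upper} extends to time-varying coefficients. Theorem \ref{filter} is a lower
bound only, and we do not claim that its exponent is sharp.

\end{document}
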